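# SCHUBERT'S SPARSE METHOD FOR SOLVING NONLINEAR EQUATIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

Abstract — *In 1992, Gomes-Ruggiero and Martínez asked whether the Hilbert space convergence theory of Broyden's method is valid for Schubert's sparse method. We show that the answer depends on the overlap $\nu$ of the sparsity pattern, the largest number of distinct row supports that contain the same variable. Let the derivative be invertible and Lipschitz at the solution. If $\nu$ is finite, a good initial point and an initial operator that is good in the operator norm give linear and weakly superlinear convergence. The convergence is superlinear if the initial error is also compact. If $\nu$ is infinite and the pattern is symmetric with full diagonal, there is a $C^\infty$ equation on which the method, started with the exact Jacobian, breaks down from points arbitrarily near the solution. We also prove a mesh-independent superlinear rate for a class of discretized semilinear problems.*

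Key Words: Quasi-Newton methods, Schubert's method, bounded deterioration, mesh independence.

## 1. INTRODUCTION

Schubert [14] and Broyden [2] introduced a variant of Broyden's method [1] that preserves the sparsity of the Jacobian. Its local superlinear convergence in $\mathbb R^n$ is classical (see [3, 4, 12]). The proofs measure the error of the Jacobian approximation in the Frobenius norm. Passing to the operator norm costs a factor $\sqrt n$, so the guaranteed region of convergence shrinks as the problem grows.

Broyden's method has no such defect. In a Hilbert space it has the following properties (see [7, 13]).

*a*) If $x^0$ is near the solution $x^*$, and $B_0$ is near $F'(x^*)$ in the operator norm, the iteration is well defined and converges Q-linearly.

*b*) In that case $\langle v,x^{k+1}-x^*\rangle/\|x^k-x^*\|\to0$ for every $v$.

*c*) If, in addition, $B_0-F'(x^*)$ is a Hilbert-Schmidt operator, then $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to0$.

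Griewank [7] showed that compactness suffices in *c*), and Kelley and Sachs [10] gave a short proof of this fact.

In their study of the Column-Updating method, Gomes-Ruggiero and Martínez [6, Section 1] left open whether *a*), *b*) and *c*) hold for Schubert's method. The difficulty is that Schubert's correction may have infinite rank and projects each row of the error in a different direction. Special pointwise updates have been studied for boundary value problems [8, 9], but we know of no answer for Schubert's method itself.

We answer the question in terms of the overlap $\nu$ of the pattern.

- If $\nu<\infty$, then *a*), *b*) and *c*) hold, and compactness suffices in *c*) (Theorem 3.1). The admissible initial error is of order $\nu^{-1/2}$, whatever the dimension.
- For every pattern with full diagonal, the largest factor by which updates along arbitrary steps can amplify the error of an affine problem lies between $\sqrt{\nu/8}$ and $\sqrt\nu$ (Theorem 3.2).
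- For every symmetric pattern with full diagonal and $\nu=\infty$, property *a*) fails for some $C^\infty$ map, even with $B_0=F'(x^0)$ (Theorem 4.1). With one dense row and one dense column, it fails for a quadratic map with $B_0=F'(x^*)$ (Theorem 4.2).

Thus, for symmetric patterns with full diagonal, the theory of Broyden's method carries over if and only if $\nu<\infty$.

Section 2 describes the algorithm. Sections 3 and 4 contain the positive and the negative results. Section 5 treats large finite dimensional problems, and Section 6 records what remains open.

## 2. STATEMENT OF THE ALGORITHM

After choosing orthonormal bases, we identify the domain and the range with $X=\ell^2(\mathbb N)$ or $X=\mathbb R^n$, with canonical basis $(e_j)$. We write $(u\otimes v)x=\langle v,x\rangle u$, and we regard the rows of an operator as vectors of $X$.

A *pattern* is a family of index sets $S_i$, one for each row. An operator $B$ *has the pattern* if $\langle e_i,Be_j\rangle=0$ whenever $j\notin S_i$. The pattern has *full diagonal* if $i\in S_i$ for all $i$. It is *symmetric* if $j\in S_i$ implies $i\in S_j$. Let $D_S$ be the orthogonal projection onto the coordinates in $S$, and put $D_i=D_{S_i}$.

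Let $F:\Omega\subset X\to X$ be a map whose derivative $J(x)=F'(x)$ has the pattern at every point.

ALGORITHM 2.1: *Choose $x^0\in\Omega$ and a bounded operator $B_0$ that has the pattern. As long as $F(x^k)\ne0$, compute*

$$B_ks_k=-F(x^k),\qquad x^{k+1}=x^k+s_k,\qquad y_k=F(x^{k+1})-F(x^k).\tag{2.1}$$

*Obtain $B_{k+1}$ by adding to the $i$-th row of $B_k$ the vector*

$$\langle e_i,y_k-B_ks_k\rangle\,\frac{D_is_k}{\|D_is_k\|^2}=F_i(x^{k+1})\,\frac{D_is_k}{\|D_is_k\|^2}.\tag{2.2}$$

*Rows with $D_is_k=0$ are left unchanged.*

The algorithm is *well defined* if the iterates stay in $\Omega$ and every $B_k$ is bounded and invertible. It *breaks down* if one of the linear systems in (2.1) has no solution. Statements about limits refer to runs that do not terminate.

Let $\mathcal S$ be the set of *distinct* sets among the $S_i$. The *overlap* of the pattern is

$$\nu=\sup_j\ \#\{S\in\mathcal S: j\in S\}.\tag{2.3}$$

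The full pattern, which gives Broyden's method, has $\nu=1$. Tridiagonal patterns have $\nu\le3$, and five-point stencils have $\nu\le5$. Replacing the entries of a pattern by dense blocks does not change $\nu$. The *arrow pattern*

$$S_0=\{\text{all indices}\},\qquad S_i=\{0,i\}\quad(i\ge1)\tag{2.4}$$

has $\nu=\infty$ in $\ell^2$.

## 3. LOCAL CONVERGENCE RESULTS

*Assumptions on $F$*

We use the hypotheses of [6], on an open ball $\Omega$ centered at a zero $x^*$ of $F$. The derivative $J$ is continuous, $J_*=J(x^*)$ has a bounded inverse with norm $\beta$, and

$$\|J(x)-J_*\|\le L\|x-x^*\|\qquad(x\in\Omega).\tag{3.1}$$

We put $E_k=B_k-J_*$ and $\varepsilon_k=\|x^k-x^*\|$.

THEOREM 3.1: *Let $\nu<\infty$, $r\in(0,1)$ and $\delta=r/(8\beta\sqrt\nu)$. Suppose that $x^0\in\Omega$, $\|E_0\|\le\delta$ and $L\varepsilon_0\le(1-r)\delta$. Then:*

*a) Algorithm 2.1 is well defined, and $\varepsilon_{k+1}\le r\varepsilon_k$ for all $k$.*

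*b) The vectors $(x^{k+1}-x^*)/\varepsilon_k$ converge weakly to zero.*

*c) If $E_0$ is compact, then $\varepsilon_{k+1}/\varepsilon_k\to0$. If $E_0$ is a Hilbert-Schmidt operator, then $\varepsilon_k\le(C/\sqrt k)^k\varepsilon_0$ for $k\ge1$, where $C$ depends only on $\beta$, $\nu$ and $\|E_0\|_{HS}$.*

The factor $\sqrt\nu$ is a property of the update. When $F$ is affine, a step $s$ changes the error $E$ into the matrix $U_sE$ whose $i$-th row is the projection of the $i$-th row of $E$ onto $(D_is)^\perp$. Let $K$ be the supremum of $\|U_{s_k}\cdots U_{s_1}E\|$ over all $k\ge0$, all vectors $s_1,\dots,s_k$, and all $E$ that have the pattern and satisfy $\|E\|\le1$.

THEOREM 3.2: *Every pattern with full diagonal satisfies $\sqrt{\nu/8}\le K\le\sqrt\nu$. In particular, $K$ is finite if and only if $\nu$ is finite.*

The proofs rest on grouping the rows that have the same support. For $S\in\mathcal S$, let $R_S$ be the projection onto the coordinates $i$ with $S_i=S$. These projections have mutually orthogonal ranges and sum to $I$. By (2.3),

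$$\sum_{S\in\mathcal S}\|D_Sx\|^2\le\nu\|x\|^2.\tag{3.2}$$

LEMMA 3.1: *Let $\nu<\infty$. If a matrix $E$ has the pattern and $\sup_S\|R_SE\|<\infty$, then $E$ is bounded and $\|E\|\le\sqrt\nu\,\sup_S\|R_SE\|$.*

*Proof:* We have $R_SE=R_SED_S$. Hence $\|Ex\|^2=\sum_S\|R_SED_Sx\|^2$, and (3.2) applies. □

If $D_Ss_k\neq0$, define

$$u_{k,S}=\frac{D_Ss_k}{\|D_Ss_k\|},\qquad \rho_{k,S}=\frac{R_S(y_k-J_*s_k)}{\|D_Ss_k\|},\qquad z_{k,S}=\rho_{k,S}-R_SE_ku_{k,S}.$$

Otherwise, set these three vectors equal to zero. Let $E_k^i$ be the $i$-th row of $E_k$.

LEMMA 3.2: *If $x^k,x^{k+1}\in\Omega$, then*

$$\|\rho_{k,S}\|\le L\max\{\|D_S(x^k-x^*)\|,\ \|D_S(x^{k+1}-x^*)\|\},\tag{3.3}$$

$$R_SE_{k+1}=R_SE_k(I-u_{k,S}\otimes u_{k,S})+\rho_{k,S}\otimes u_{k,S},\tag{3.4}$$

$$R_SF(x^{k+1})=\|D_Ss_k\|\,z_{k,S}.\tag{3.5}$$

*If the algorithm is well defined and $S=S_i$, then*

$$\sum_k\langle e_i,z_{k,S}\rangle^2\le2\|E_0^i\|^2+4\sum_k\langle e_i,\rho_{k,S}\rangle^2.\tag{3.6}$$

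*Proof:* Since $\Omega$ is convex and $J$ has the pattern, $R_SF(x)$ depends only on $D_Sx$. So $R_S(y_k-J_*s_k)$ does not change when $x^k$ and $x^{k+1}$ are replaced by $x^*+D_S(x^k-x^*)$ and $x^*+D_S(x^{k+1}-x^*)$. These points lie in $\Omega$, and integrating (3.1) between them gives (3.3).

Formulas (3.4) and (3.5) follow from (2.2) and $F(x^{k+1})=(y_k-J_*s_k)-E_ks_k$. By (3.4) and Pythagoras' theorem,

$$\|E_{k+1}^i\|^2=\|E_k^i\|^2-\langle E_k^i,u_{k,S}\rangle^2+\langle e_i,\rho_{k,S}\rangle^2.$$

This is the usual row identity of the finite dimensional theory (compare [12]). Summing over $k$ and using $(a-b)^2\le2a^2+2b^2$ gives (3.6). □

*Proof of Theorem 3.1:* *a*) Suppose that the first $k$ steps are defined and satisfy the stated inequality. By (3.3) and (3.4),

$$\|R_SE_k\|\le\delta+L\sum_{j<k}\varepsilon_j\le2\delta\qquad(S\in\mathcal S).$$

Lemma 3.1 gives $\|E_k\|\le r/(4\beta)$. Hence $B_k$ is invertible and $\|B_k^{-1}\|\le4\beta/3$. From

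$$B_k(x^{k+1}-x^*)=E_k(x^k-x^*)-[F(x^k)-J_*(x^k-x^*)]$$

we obtain $\varepsilon_{k+1}\le\frac{4\beta}3\big(\frac r{4\beta}+\frac r{8\beta}\big)\varepsilon_k\le r\varepsilon_k$. This completes the induction.

*b*) The right side of (3.6) is finite. By (3.5) and $\|s_k\|\le2\varepsilon_k$, each coordinate of $F(x^{k+1})/\varepsilon_k$ tends to zero. This sequence is bounded, so it tends weakly to zero. The assertion follows from

$$\|x^{k+1}-x^*-J_*^{-1}F(x^{k+1})\|\le\beta L\varepsilon_{k+1}^2.\tag{3.7}$$

*c*) Since $\beta L\varepsilon_{k+1}\le1/8$, formulas (3.7), (3.5) and (3.2) give

$$\varepsilon_{k+1}\le2\beta\|F(x^{k+1})\|\le4\beta\sqrt\nu\,\varepsilon_k\sup_S\|z_{k,S}\|.\tag{3.8}$$

By (3.4), for all $k$,

$$\|z_{k,S}\|\le\omega_S:=\|R_SE_0\|+\sum_j\|\rho_{j,S}\|.$$

We claim that, for each $\eta>0$, only finitely many $\omega_S$ exceed $\eta$. For the first term, this follows from the compactness of $E_0$ and the orthogonality of the ranges of the $R_S$. For the second, (3.2) and (3.3) give

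$$\sum_S\|\rho_{j,S}\|^2\le2\nu L^2\varepsilon_j^2.\tag{3.9}$$

By Minkowski's inequality, the numbers $\sum_j\|\rho_{j,S}\|$ are therefore square summable over $S$. This proves the claim.

It remains to show that $z_{k,S}\to0$ for each fixed $S$. Here we use the compactness argument of [10]. By (3.4), all the vectors $z_{k,S}$ belong to the relatively compact set

$$\Big\{R_SE_0x+\sum_j\theta_j\rho_{j,S}:\ \|x\|\le1,\ |\theta_j|\le1\Big\}.$$

Their coordinates tend to zero by (3.6), so they tend to zero in norm. Now (3.8) gives superlinear convergence.

Finally, let $E_0$ be a Hilbert-Schmidt operator. Sum (3.6) over $i$, and use (3.8), (3.9) and $L^2\sum_k\varepsilon_k^2\le\delta^2$. The result is

$$\sum_k(\varepsilon_{k+1}/\varepsilon_k)^2\le16\beta^2\nu\,(2\|E_0\|_{HS}^2+8\nu\delta^2)\le32\beta^2\nu\|E_0\|_{HS}^2+2\nu=:C^2.$$

The inequality of the arithmetic and geometric means gives the rate, as it does for Broyden's method in [11]. □

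*Remark:* Some hypothesis on $E_0$ is needed in *c*), even for the tridiagonal pattern. Let $Te_j=e_{j+1}$, $F(x)=x+\delta Tx$ with $0<\delta<1$, $B_0=I$ and $F(x^0)=\varepsilon e_0$. By induction, $B_k=I+\delta\sum_{j<k}e_{j+1}\otimes e_j$ and $F(x^k)=\varepsilon(-\delta)^ke_k$. The convergence is only linear, however small $\delta$ is.

*Proof of Theorem 3.2:* The upper bound follows from Lemma 3.1, since $\|R_SU_sE\|\le\|R_SE\|$. The lower bound is trivial if $\nu=1$. Otherwise, let an index $o$ belong to $n+1\ge2$ distinct supports. Choose $n$ rows, different from $o$, whose supports are distinct and contain $o$.

List these rows in lexicographic order of their supports: $S$ precedes $S'$ if the first index at which they differ belongs to $S$. Let $c_1$ be the first row. Having chosen $c_1,\dots,c_i$ and $a_2,\dots,a_i$, let $c_{i+1}$ be the next row of the list that is not among $a_2,\dots,a_i$. Let $a_{i+1}$ be the first index at which $S_{c_i}$ and $S_{c_{i+1}}$ differ. If this procedure selects $m$ rows, it skips at most $m-1$. Hence $m\ge(n+1)/2$.

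For $l<i$, the lexicographic order implies that $S_{c_l}$ and $S_{c_i}$ first differ at $\min\{a_{l+1},\dots,a_i\}$, and that this index belongs to $S_{c_l}$. So the set

$$A_i=\{a_2,\dots,a_i\}\setminus S_{c_i}$$

meets $S_{c_l}$ for every $l<i$. It contains neither $o$ nor any $c_l$ with $l\ge i$. For large $\lambda$, take

$$E=\sum_{i=1}^me_{c_i}\otimes e_{c_i},\qquad s_i=e_o+e_{c_i}+\lambda\sum_{a\in A_i}e_a\quad(1\le i\le m).$$

The step $s_i$ leaves the rows $c_l$ with $l>i$ unchanged. It turns row $c_i$ into $(e_{c_i}-e_o)/2$. For $l<i$ we have $\|D_{c_l}s_i\|\ge\lambda$, so the entry $(c_l,o)$ changes by at most $1/\lambda$. As $\lambda\to\infty$, column $o$ of the final matrix therefore tends to $-\frac12\sum_ie_{c_i}$. Thus $K\ge\sqrt m/2\ge\sqrt{(n+1)/8}$. □

## 4. LOCAL NONCONVERGENCE RESULTS

Theorem 3.2 allows arbitrary steps. In Algorithm 2.1 the steps are dictated by $F$, which must itself respect the pattern. We now show that the algorithm can nevertheless fail.

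THEOREM 4.1: *Let the pattern be symmetric, with full diagonal and $\nu=\infty$. There is a $C^\infty$ map $F:X\to X$ with the following properties. Its derivative has the pattern and is Lipschitz on the unit ball, $F(0)=0$ and $J(0)=I$. Every neighborhood of $0$ contains a point $x^0$ from which Algorithm 2.1, with $B_0=J(x^0)$, breaks down. For these points, $B_0-J(0)$ has finite rank.*

Together with Theorem 3.1, this gives the following characterization.

COROLLARY 4.1: *For a symmetric pattern with full diagonal, the following are equivalent: property a) holds for every $F$ that satisfies the assumptions of Section 3; properties a), b) and c) hold for every such $F$; the overlap is finite.*

Measuring the initial error in a stronger norm does not remove the difficulty in general, because the method can fail when that error is zero.

THEOREM 4.2: *Consider the arrow pattern (2.4) in $\ell^2$ and the map*

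$$F_0(x)=x_0-\tfrac12\sum_{i\ge1}x_i^2,\qquad F_i(x)=(1-x_0)x_i\quad(i\ge1).$$

*Every neighborhood of $0$ contains a point from which Algorithm 2.1, with $B_0=J(0)=I$, breaks down at the second iteration.*

We need two lemmas, both under the hypotheses of Theorem 4.1. Call two distinct indices $i,j$ *adjacent* if $j\in S_i$. A *clique* is a set of pairwise adjacent indices. The first lemma is a variant of a known Ramsey theorem on zero-one matrices (see [5]).

LEMMA 4.1: *For each $n\ge2$, the pattern contains one of the following configurations.*

*(I) Distinct indices $o,c_1,\dots,c_n$, with every $c_i$ adjacent to $o$, and indices $a_1,\dots,a_n$ such that $a_i\in S_{c_l}$ exactly when $i=l$. Either $a_i=c_i$ for all $i$, or no $a_i$ is among the $c_l$.*

*(II) A clique of distinct indices $o,b,b_1,\dots,b_n,c_0,\dots,c_n$, and distinct indices $a_2,\dots,a_n$ outside it, such that $a_i\notin S_{c_i}$ and $a_i\in S_{c_l}$ for $1\le l<i$.*

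*Proof:* Since $\nu=\infty$, we can find an index $o$ with as many neighbors as we wish whose supports are distinct. By Ramsey's theorem, either $n$ of these neighbors are pairwise nonadjacent, or a large number of them form a clique. The first case gives (I) with $a_i=c_i$.

In the second case, choose an index $a_1$ that belongs to the supports of some, but not all, members of the clique. It splits the clique into two parts. Choose $c_1$ in the smaller part, and repeat the procedure within the larger one. We obtain a long sequence of pairs $(c_i,a_i)$. After passing to a subsequence of at least half the length, one of two situations holds.

In the first, $a_i\notin S_{c_i}$ and $a_i\in S_{c_l}$ for $l>i$. Reversing the order gives the incidences required in (II).

In the second, $a_i\in S_{c_i}$ and $a_i\notin S_{c_l}$ for $l>i$. By Ramsey's theorem, we may assume that the relation $a_i\in S_{c_l}$ holds for no pair $l<i$, or for all such pairs. If it holds for none, we have (I), with the $a_i$ outside the clique. If it holds for all, the pairs $(c_i,a_{i-1})$ have the incidences required in (II).

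To complete (II), keep the first $n$ pairs, and use $n+3$ further members of the clique as $o,b,b_1,\dots,b_n,c_0$. The incidences force the $a_i$ to be distinct and to lie outside the clique. □

Fix a $C^\infty$ function $\chi$ that equals $1$ on $[3/4,5/4]$ and vanishes outside $[1/2,3/2]$. For $\gamma>0$, we call the function $x\mapsto\chi(x_j/\gamma)$ a *switch of level $\gamma$*.

LEMMA 4.2: *Let $\varepsilon>0$, and let $m$ be a positive integer. There are a point $x^0$ and a map $G:X\to X$ such that:*

*i) $G$ is a finite sum of continuous affine maps, each multiplied by a switch of level at most $\varepsilon$, and $G'$ has the pattern.*

*ii) The derivatives of $G$ of orders $0,\dots,m$ have norm at most $2^{-m}$ for $\|x\|\le m$.*

*iii) Algorithm 2.1, applied to $F=I+G$ from $x^0$ with $B_0=F'(x^0)$, breaks down. Its iterates have finite support and norm at most $2\varepsilon$, and $G'(x^0)$ has finite rank.*

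*Proof:* Choose $\delta\in(0,1/4)$ so small that every map

$$x\mapsto\chi(x_j/\varepsilon)\,E(x-x^0),\qquad\|E\|\le3\delta,\quad\|x^0\|\le2\varepsilon,\tag{4.1}$$

satisfies ii) with the bound $2^{-m-1}$. This choice depends only on $\varepsilon$ and $m$. Next choose an even $n$ with $16/(\delta\sqrt n)\le\delta$, and take a configuration from Lemma 4.1. Let $V$ be the set of its indices, and let $C=\{c_1,\dots,c_n\}$. The map $G$ will involve only the coordinates in $V$, so the iteration takes place in $\mathbb R^V$.

The construction has two further parameters,

$$t\in\Big[\frac1{\delta\sqrt n},\frac{16}{\delta\sqrt n}\Big]\qquad\text{and}\qquad\eta>0.$$

The symbol $o(1)$ refers to $\eta\to0$, uniformly in $t$, with everything else fixed. In Steps 1 and 2 we arrange that the iteration reaches

$$\text{the point }v=\xi(I+E')d\quad\text{with the matrix }I+E'+o(1),\tag{4.2}$$

for suitable $E'$, $d$ and $\xi$. In Step 3 we choose $t$ so that the next update causes a breakdown.

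*Step 1: configuration (I).* Put $\sigma_i=(-1)^i$ and $\varphi=n^{-1/2}\sum_i\sigma_ie_{c_i}$. Define

$$E=E'=\delta\sum_i\sigma_i\,e_{c_i}\otimes e_{a_i}-\frac t2\,e_o\otimes\varphi,\qquad d=e_o+\sum_ie_{a_i},\qquad\xi=\eta,$$

and let $v$ be as in (4.2). Then $\|E\|\le2\delta<1$. Since $\sum_i\sigma_i=0$, we have $E'd=\delta\sqrt n\,\varphi$.

Let $p=\varepsilon e_o$ if $a_i=c_i$ for all $i$. Otherwise let $p=\varepsilon e_o+(\varepsilon/n)\sum_ie_{c_i}$. In both cases $Ep=0$. By symmetry of the pattern, for each $j\in V$ there is an index $\pi(j)\in S_j$ with $p_{\pi(j)}>0$. Set $x^0=p+v$ and

$$G(x)=\chi(x_o/\varepsilon)E(x-x^0)-\sum_{j\in V}\chi\big(x_{\pi(j)}/p_{\pi(j)}\big)\langle e_j,v\rangle e_j.$$

The $j$-th component of $G$ depends only on the variables in $S_j$.

For small $\eta$, all the switches equal $1$ near $x^0$. So $F(x^0)=p$, $B_0=I+E$ and $s_0=-p$. At $x^1=v$ all the switches vanish, and $F(x^1)=v$. The correction (2.2) is $O(\eta)$, which gives (4.2).

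*Step 2: configuration (II).* Here the rows are treated one at a time. Put $\varphi=n^{-1/2}\sum_{i=1}^ne_{c_i}$ and

$$E=\delta\sum_{i=1}^ne_{c_i}\otimes\Big(e_{b_i}+\frac1n\sum_{l>i}e_{a_l}\Big)+t\,e_o\otimes e_b.$$

This operator has the pattern, and $\|E\|\le3\delta$. Define

$$E^{(i)}=E-\frac\delta2\sum_{1\le l<i}e_{c_l}\otimes(e_o+e_{b_l})\quad(1\le i\le n+1),$$

$$d_i=e_o+e_{b_i}+\frac n2e_{a_i}\quad(1\le i\le n),$$

where the last term is omitted from $d_1$. For $1\le l<i$, the product of row $c_l$ of $E^{(i)}$ with $d_i$ is $-\delta/2+\delta/2=0$. Rows $o$ and $c_l$, $l>i$, have no nonzero entry in the support of $d_i$. Since $a_i\notin S_{c_i}$, we obtain

$$E^{(i)}d_i=\delta e_{c_i},\qquad D_{c_i}d_i=e_o+e_{b_i}.\tag{4.3}$$

Each $E^{(i)}$ is nilpotent, and its columns $c_0,\dots,c_n$ vanish.

Let $E'=E^{(n+1)}$ and $d=e_b+\varphi$, so that $E'd=te_o$. Put $\xi_i=\eta^{(m+1)^i}$ for $1\le i\le n+1$, and $\xi=\xi_{n+1}$. Put $\gamma_0=\varepsilon$ and $\gamma_i=\delta\xi_i$ for $1\le i\le n$. With $v$ as in (4.2), define

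$$w_0=\gamma_0e_{c_0},\qquad w_i=\xi_id_i+\gamma_ie_{c_i}\ \ (1\le i\le n),\qquad w_{n+1}=v,\qquad p_i=\sum_{l=i}^{n+1}w_l.$$

Set $x^0=p_0$ and

$$G(x)=\chi(x_{c_0}/\varepsilon)E(x-x^0)-\sum_{i=0}^n\chi(x_{c_i}/\gamma_i)\,w_{i+1}.$$

Every index $j$ in the support of $w_{i+1}$ satisfies $c_i\in S_j$. For $j=a_{i+1}$, this uses the symmetry of the pattern. Hence $G'$ has the pattern.

Let $\eta$ be small. Near $p_i$, the switch in the variable $x_{c_l}$ equals $1$ for $l\ge i$ and $0$ for $l<i$. The same holds near $p_i-\xi_id_i$. Therefore $B_0=I+E$ and

$$F(p_i)=w_i\quad(0\le i\le n+1),\qquad F(p_i-\xi_id_i)=\gamma_ie_{c_i}\quad(1\le i\le n).\tag{4.4}$$

We claim that, for $1\le i\le n+1$, the iteration reaches $p_i$ with the matrix

$$I+E^{(i)}-N_i,\qquad N_i=\sum_{l=0}^{i-1}\gamma_l^{-1}\,w_{l+1}\otimes e_{c_l}.\tag{4.5}$$

Since $N_i=o(1)$, all matrices $I+E^{(j)}-N_i$ are invertible for small $\eta$.

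The first step is $-\gamma_0e_{c_0}$, and it gives (4.5) for $i=1$. Suppose that the claim holds for some $i\le n$. As $N_id_i=0$, formulas (4.3) and (4.4) show that the next step is $-\xi_id_i$. The new residual is $\gamma_ie_{c_i}$. So the update subtracts $\frac\delta2(e_o+e_{b_i})$ from row $c_i$, and the matrix becomes $I+E^{(i+1)}-N_i$.

This matrix fixes $e_{c_i}$. The following step is therefore $-\gamma_ie_{c_i}$, which leads to $p_{i+1}$. By (4.4), the corresponding update is $-\gamma_i^{-1}w_{i+1}\otimes e_{c_i}$. This proves the claim. For $i=n+1$ it gives (4.2).

*Step 3: the last update.* In both configurations, $I+E'$ is invertible and $D_jd\ne0$ for every $j\in V$. Moreover, $\xi/\gamma\to0$ for the level $\gamma$ of every switch.

By (4.2), the step from $v$ is $-\xi(d+o(1))$. It leads to the point $\xi(E'd+o(1))$, where all the switches vanish. Write the residual there as $\xi g_\eta(t)$, and the updated matrix as $M_\eta(t)$. For small $\eta$, both are continuous in $t$, and

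$$g_\eta(t)=g+o(1),\qquad M_\eta(t)=M+o(1),\qquad\text{where } g=E'd,\quad M=I+U_dE'.$$

The vector $g$ is supported in $\{o\}\cup C$. The rows of $M$ outside this set are rows of the identity. In both configurations, the principal submatrix of $M$ on $\{o\}\cup C$ is

$$\begin{pmatrix}1&-\frac t2\varphi^T\\[2pt]-\frac{\delta\sqrt n}2\varphi&\Lambda\end{pmatrix}.$$

Here $\Lambda=\operatorname{diag}(1+\delta\sigma_i/2)$ in configuration (I) with $a_i=c_i$, and $\Lambda=I$ otherwise. With $\kappa=\varphi^T\Lambda^{-1}\varphi\in[1/2,2]$, we have

$$\det M=\big(1-\tfrac14t\delta\sqrt n\,\kappa\big)\det\Lambda.$$

This has opposite signs at the two ends of the interval for $t$. If column $o$ of $M$ is replaced by $g$, the determinant becomes

$$\big(g_o+\tfrac t2\varphi^T\Lambda^{-1}g_C\big)\det\Lambda,$$

where $g_C$ is the restriction of $g$ to $C$. This is positive on the whole interval, because $g$ is either $\delta\sqrt n\,\varphi$ or $te_o$.

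Both properties persist for $M_\eta$ and $g_\eta$ when $\eta$ is small. Choose $t$ with $\det M_\eta(t)=0$. By Cramer's identity, $g_\eta(t)$ is not in the range of $M_\eta(t)$. So the algorithm breaks down.

Finally, the first term of $G$ has the form (4.1). The derivatives of order at most $m$ of the other terms are $o(1)$; in Step 2 this follows from $\xi_{i+1}=\xi_i^{m+1}$. Thus ii) holds for small $\eta$. The remaining assertions are clear from the construction. □

*Proof of Theorem 4.1:* Apply Lemma 4.2 for $m=1,2,\dots$, with numbers $\varepsilon^{(m)}\to0$, to obtain maps $G_m$ and finite runs. Choose $4\varepsilon^{(m)}$ smaller than every level used earlier, and smaller than the modulus of every nonzero coordinate of every earlier iterate. Then, for $l\ne m$, the map $G_l$ vanishes near each iterate of the $m$-th run. Each $G_m$ also vanishes near $0$.

Put $F=I+\sum_mG_m$. By ii), the series and all its derivatives converge uniformly on bounded sets. So $F$ is $C^\infty$, its derivative has the pattern and is Lipschitz on the unit ball, $F(0)=0$ and $J(0)=I$. At the iterates of the $m$-th run, $F$ and its derivative coincide with $I+G_m$ and its derivative. Each of these runs is therefore a run for $F$. □

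*Remark:* Exact singularity is not essential. In Step 3, take $t$ just below the first zero of $\det M_\eta$. The matrix is then invertible, and by Cramer's rule the next iterate is as large as we wish. This gives a map for which runs starting arbitrarily near $0$ leave the unit ball.

*Proof of Theorem 4.2:* Fix $t\in(0,1/4)$. For large $n$ and $\theta\in[0,1]$, put

$$\xi=\sqrt{2t/n},\qquad a=t+\theta\xi<\tfrac12,\qquad\lambda=1-a.$$

Start at $x^0=ae_0+\xi\sum_{i=1}^ne_i$. Then $s_0=-\theta\xi e_0-\lambda\xi\sum_{i=1}^ne_i$. The nonzero components of $F(x^1)$ are

$$f_0=t(1-a^2)>0\quad\text{at index }0,\qquad f=(1-t)a\xi>0\quad\text{at indices }1,\dots,n.$$

By (2.2), the entries of $B_1$ that may differ from those of $I$ are, for $1\le i\le n$,

$$b_{00}=1-\frac{f_0\theta\xi}{\theta^2\xi^2+2t\lambda^2},\qquad b_{0i}=-\frac{f_0\lambda\xi}{\theta^2\xi^2+2t\lambda^2},$$

$$b_{i0}=-\frac{(1-t)a\theta}{\theta^2+\lambda^2},\qquad b_{ii}=1-\frac{(1-t)a\lambda}{\theta^2+\lambda^2}\in(0,1).$$

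Eliminate the unknowns $1,\dots,n$ from $B_1s=-F(x^1)$. What remains is

$$\Big(b_{00}-n\frac{b_{01}b_{10}}{b_{11}}\Big)\langle e_0,s\rangle=-f_0+n\frac{b_{01}f}{b_{11}}.$$

The right side is negative. The coefficient on the left equals $1$ at $\theta=0$. At $\theta=1$ it tends to $-\infty$ as $n\to\infty$, since $n\xi\to\infty$. For large $n$ it therefore vanishes at some $\theta$, and the system has no solution. Since $\|x^0\|^2=a^2+2t$, the starting point can be taken arbitrarily near $0$. □

## 5. LARGE-SCALE FINITE DIMENSIONAL PROBLEMS

The constants of Theorem 3.1 do not involve the dimension. We first show that the order $\nu^{-1/2}$ of the admissible error cannot be improved.

THEOREM 5.1: *For each integer $\nu\ge3$, there are a pattern of overlap $\nu$ in $\mathbb R^\nu$, a linear map $F$ with $\beta\le2$, and a matrix $B_0$ with $\|E_0\|\le2/\sqrt\nu$, such that Algorithm 2.1 breaks down from points arbitrarily near the solution.*

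*Proof:* Take the arrow pattern on $\{0,\dots,n\}$, with $n=\nu-1$. Put $\varphi=n^{-1/2}\sum_{i\ge1}e_i$, $A=I+e_0\otimes\varphi$ and $F(x)=Ax$. Let

$$B_0=A-\delta\sum_{i\ge1}e_i\otimes e_i,\qquad\delta=\frac2{1+\sqrt n}.$$

For $\varepsilon>0$, choose $x^0$ so that $s_0=\varepsilon(1,\dots,1)$. Then $F(x^1)=\varepsilon\delta\sum_{i\ge1}e_i$. Row $0$ of $B_1$ is $e_0+\varphi$, and row $i\ge1$ is $\frac\delta2e_0+(1-\frac\delta2)e_i$. The sum of rows $1,\dots,n$ is $n/(1+\sqrt n)$ times row $0$. The components of $F(x^1)$ do not satisfy this relation, so the system has no solution. □

For discretized differential equations, starting points are more naturally measured in the maximum norm. The row estimate (3.6) covers this case too. Put $|y|=(n^{-1}\sum_iy_i^2)^{1/2}$ for $y\in\mathbb R^n$. From now on, $\varepsilon_k=\|x^k-x^*\|_\infty$.

THEOREM 5.2: *Let each row support have at most $m$ elements. Let $F$ be $C^1$ on a maximum norm ball $\Omega\subset\mathbb R^n$ centered at a zero $x^*$. Suppose that $J_*$ is invertible and that, for $x\in\Omega$ and $y\in\mathbb R^n$,*

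$$\|J(x)-J_*\|_\infty\le L\|x-x^*\|_\infty,\qquad\|J_*^{-1}y\|_\infty\le\beta|y|.\tag{5.1}$$

*If $x^0\in\Omega$, $B_0=J(x^0)$ and $\tau:=\beta L\sqrt m\,\varepsilon_0\le1/12$, then Algorithm 2.1 is well defined and*

$$\varepsilon_k\le\big(9\tau/\sqrt k\big)^k\,\varepsilon_0\qquad(k\ge1).$$

*Proof:* The Euclidean norm of a row is at most the induced maximum norm of its matrix. Hence $\|E_0^i\|\le L\varepsilon_0$, and $\langle e_i,\rho_{k,S_i}\rangle$ has modulus at most $L\max\{\varepsilon_k,\varepsilon_{k+1}\}$.

Suppose that each of the first $k$ steps has at least halved the error. By (3.4), $\|E_k^i\|\le3L\varepsilon_0$, so $\beta\|E_k\|_\infty\le3\tau\le1/4$. Since $\|J_*^{-1}\|_\infty\le\beta$, the argument of Theorem 3.1 *a*) gives $\varepsilon_{k+1}\le\frac43\cdot4\tau\varepsilon_k\le\varepsilon_k/2$. So every step at least halves the error.

Let $z_k$ have components $\langle e_i,z_{k,S_i}\rangle$. Averaging (3.6) over $i$ gives $\sum_k|z_k|^2\le8L^2\varepsilon_0^2$. By (5.1) and (3.5),

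$$\varepsilon_{k+1}\le2\beta|F(x^{k+1})|\le2\beta\sqrt m\,\|s_k\|_\infty|z_k|\le3\beta\sqrt m\,\varepsilon_k|z_k|.$$

Hence $\sum_k(\varepsilon_{k+1}/\varepsilon_k)^2\le72\tau^2$. The inequality of the means finishes the proof. □

*Remark:* Consider the five-point discretization, with mesh width $h$, of $-\Delta u+u^3/(1+s^2+t^2)=0$ on the unit square with bounded Dirichlet data, as in Problem 4 of [6]. The discrete solutions are uniformly bounded by the maximum principle. So $L$ is independent of $h$ on balls of radius one.

The matrix $J_*$ is $-\Delta_h$ plus a nonnegative diagonal matrix, so $0\le J_*^{-1}\le(-\Delta_h)^{-1}$ entrywise. The eigenvectors $2\sin(p\pi s)\sin(q\pi t)$ of $-\Delta_h$ are orthonormal for the weight $h^2$, and their eigenvalues are at least $4(p^2+q^2)$. The Cauchy-Schwarz inequality gives (5.1) with

$$\beta^2=\tfrac14\sum_{p,q\ge1}(p^2+q^2)^{-2}<\infty.$$

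For this problem, the radius of convergence and the superlinear rate in Theorem 5.2 are thus independent of the mesh.

## 6. CONCLUSIONS

The question raised in [6] has a positive answer for every pattern of finite overlap, and a negative answer for every symmetric pattern with full diagonal and infinite overlap. The number of nonzero entries does not decide the matter. Dense, banded and block banded problems all have a local theory that is independent of the dimension. A diagonal problem bordered by one dense row and one dense column does not.

Two points remain open. For nonsymmetric patterns with full diagonal and infinite overlap, Theorem 3.2 excludes bounded deterioration in the operator norm, but we have not determined when the iteration itself fails. Also, the starting points of Section 4 are specially constructed, and we make no claim about how often failure occurs.
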